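\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Rate Formulas\\ for Finite $\epsilon$-machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An observer of a finite $\epsilon$-machine learns its current state
either exactly, after finitely many symbols, or only in the limit.
The speed of learning is measured by the synchronization rate
constant in the first case and by the prediction rate constant in the
second. Berlinkov expressed both constants through the automaton of
pairs of states and deduced that they can be approximated in
polynomial time.

We give a short proof of these results for every positive initial
distribution, with rational transition probabilities in the
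algorithmic part. The simplification concerns the prediction rate: we
follow a single run of the machine and apply the law of large numbers
for finite Markov chains. The argument also shows that for a
non-exact machine, periodic or not, the $L$-th root of the observer's
posterior error probability after $L$ symbols converges almost surely
to the prediction rate constant.
\end{abstract}

\section{Preliminaries}

A \emph{partial deterministic automaton} $\langle
Q,\Sigma,\delta\rangle$ consists of a finite set of states $Q$, a
finite alphabet $\Sigma$ and a partial map $\delta\colon
Q\times\Sigma\to Q$. We write $q.w$ for the state reached from $q$
along the word $w$, if there is one, and then say that $w$ is
\emph{defined} at $q$. For $S\subseteq Q$, the set $S.w$ consists of
those states $q.w$, $q\in S$, that exist. The set of letters defined
at $q$ is denoted by $\Sigma_q$. A word $w$ is \emph{reset} if
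$|Q.w|=1$. Throughout, $n=|Q|\geq 2$.

An \emph{$\epsilon$-machine} $\A=\langle Q,\Sigma,\delta,\PP\rangle$
is a strongly connected automaton of this kind in which every state
$q$ carries a probability distribution $\PP_q$ on $\Sigma$ with
support $\Sigma_q$.\footnote{As in~\cite{Emach,Amach}, a transition
of probability zero is not an arrow of the automaton.} In the state
$q$ the machine generates the letter $x$ with probability $\PP_q(x)$
and moves to $q.x$. Thus $\PP_q(w)$, the probability of generating
$w$ from $q$, is the product of the probabilities along the path
labeled by $w$, and is $0$ if there is no such path. The definition
also requires the states to be \emph{distinguishable}: if $p\neq q$,
then $\PP_p(w)\neq\PP_q(w)$ for some word $w$. The machine is
\emph{exact} if it has a reset word.

The initial state is drawn from a distribution $\pi$ with
$\pi_{\min}=\min_q\pi_q>0$, for instance the stationary one, and
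$\PP_\pi(w)=\sum_q\pi_q\PP_q(w)$. We denote the generated letters by
$x_1,x_2,\dots$ and put $w_L=x_1\cdots x_L$. In statements about
algorithms, the probabilities $\PP_q(x)$ are rational numbers written
in binary.

An observer knows $\A$ and $\pi$, sees $w_L$, and wants to name the
current state. For an exact machine one asks how soon $w_L$ becomes
reset, and for a non-exact machine how fast the chance of a wrong
guess decreases. Travers and Crutchfield~\cite{Emach,Amach} proved
that both processes are exponentially fast. The two main results of
Berlinkov~\cite{Ber} give formulas for the rates that can be
evaluated in polynomial time. We prove them in the next two sections,
without using any result of these three papers.

\section{Computing the Synchronization Rate}

Let $NSYN_L$ be the set of words of length $L$ that are not reset.
The \emph{synchronization rate constant} of an exact machine is
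$$src(\A)=\lim_{L\to\infty}\PP_\pi(NSYN_L)^{1/L}.$$
In~\cite{Emach} it is obtained as the spectral radius of a matrix of
exponential size, and in~\cite{Ber} as that of a matrix indexed by
pairs of states. This section is a condensed form of the latter
argument, with the numerical step made explicit. The following
definitions apply to every $\epsilon$-machine, exact or not.

The states of the \emph{pair automaton} $\A_2$ are the ordered pairs
$(p,q)$ with $p\neq q$. We put $(p,q).w=(p.w,q.w)$ if $p.w$ and $q.w$
exist and differ, and leave $(p,q).w$ undefined otherwise. For states
$(p,q)$ and $z$ of $\A_2$ let
$$T_{(p,q),z}=\sum_{x\in\Sigma\,:\,(p,q).x=z}\PP_p(x).$$
Suppose that $\A$ starts from $p$, and fix $q\neq p$. The first
coordinate of $(p,q).w_L$ is the current state of $\A$, which
determines the law of the next letter. Hence the pairs $(p,q).w_L$,
$L\geq0$, form a Markov chain with transition probabilities $T$. We
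call it the \emph{pair chain}, and send it to an extra absorbing
state when $(p,q).w_L$ becomes undefined.

In a run from $p$, call a state $q$ a \emph{rival at time $L$} if
$q.w_L$ exists and differs from $p.w_L$, that is, if $(p,q).w_L$ is
defined. The set of rivals can only shrink with time, and it is empty
exactly when $w_L$ is reset. We obtain the synchronization rate by
counting the rivals, and the prediction rate by weighing them.

\begin{theorem}[{\cite[Theorem~2]{Ber}}]\label{th_src}
For an exact $\epsilon$-machine $\A$ and any positive $\pi$, the
constant $src(\A)$ equals the spectral radius $r(T)$. If the
transition probabilities are rational, it can be computed to within
$2^{-k}$ in time polynomial in $k$ and the size of $\A$.
\end{theorem}
\begin{proof}
Let $N_L$ be the number of rivals at time $L$, let $\one$ be the
all-ones vector, and let $\|T^L\|$ be the sum of the entries of
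$T^L$. Then $\mathbb{E}N_L=\sum_{(p,q)}\pi_p(T^L\one)_{(p,q)}$. We
have $1\leq N_L<n$ if $w_L\in NSYN_L$ and $N_L=0$ otherwise, so
$$\frac{\pi_{\min}}{n}\|T^L\|\leq\frac{\mathbb{E}N_L}{n}
\leq\PP_\pi(NSYN_L)\leq\mathbb{E}N_L\leq\|T^L\|.$$
Gelfand's formula $\|T^L\|^{1/L}\to r(T)$ gives the first claim.

For $t>0$ we have $r(T)<t$ if and only if $tI-T$ is invertible and
$y=(tI-T)^{-1}\one$ is positive. Indeed, if $r(T)<t$, then
$y=\sum_{j\geq0}t^{-j-1}T^j\one>0$. Conversely, if $y>0$, then
$Ty=ty-\one\leq t'y$ for some $0\leq t'<t$, whence $T^Ly\leq(t')^Ly$
and $r(T)\leq t'$. Gaussian elimination performs this test in
polynomial time, and $k$ steps of bisection on $[0,1]$ locate $r(T)$.
\qed
\end{proof}

\section{Computing the Prediction Rate}

After seeing $w$, the observer assigns to the state $s$ the
probability
$$\phi(w)_s=\frac{1}{\PP_\pi(w)}\sum_{q\,:\,q.w=s}\pi_q\PP_q(w).$$
Given $w_L$, the best guess is therefore wrong with probability
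$Q_L=1-\max_s\phi(w_L)_s$. The machine is \emph{asymptotically
synchronizing} if the random variable $Q_L$ tends to $0$ in
probability, and its \emph{prediction rate constant} is
$$prc(\A)=\inf\{a>0 \mid \PP(Q_L>a^L)\to0 \text{ as } L\to\infty\}.$$

Travers and Crutchfield~\cite{Amach} proved that $prc(\A)<1$, and
Berlinkov~\cite{Ber} found its value. He compares $Q_L$ with the
likelihood ratio of two states that depend on the observed word, and
then bounds $\mathbb{E}(Q_L^{1/L})$ and $\mathbb{E}(Q_L^{-1/L})$
separately, using a Hoeffding inequality for Markov
chains~\cite{GO}. Pairs of states also appear in the work of
Wieczy\'nski~\cite[Lemma~24]{Wie}, who gives a uniform exponential
bound on a different quantity, the mean of $Q_L$.

We compare every state with the true initial state, which does not
depend on $L$, and read off $Q_L$ along the run. The picture of paths
that die, merge with the true path or lose weight against it is
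offered as intuition in~\cite[Section~III]{Amach}. For independent
observations, deriving the decay of a posterior from the law of large
numbers is a familiar argument; see, e.g.,~\cite{BB}. We need the
following textbook facts.

\begin{lemma}[{see \cite[Sections~1.5, 1.7 and~1.10]{Norris}}]
\label{lem_mc}
A finite Markov chain almost surely enters a closed communicating
class. Each such class $C$, periodic or not, has a unique stationary
distribution $\rho$, which is positive on $C$. Almost surely, if the
chain enters $C$, then the fraction of the first $L$ steps spent at
$z\in C$ tends to $\rho_z$.
\end{lemma}

Let $\MM$ be the set of closed communicating classes of the pair
chain other than the extra absorbing state. Explicitly, $M\in\MM$ if
$M$ is a nonempty strongly connected set of states of $\A_2$ and
\begin{equation}\label{eq_closed}
(p,q).x \text{ is defined and lies in } M
\quad\text{for all } (p,q)\in M,\ x\in\Sigma_p.
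\end{equation}
If $\rho$ is the stationary distribution of $M$, put
$$E_M=\sum_{(p,q)\in M}\rho_{(p,q)}D(p,q),\qquad
D(p,q)=\sum_{x\in\Sigma_p}\PP_p(x)\ln\frac{\PP_p(x)}{\PP_q(x)}.$$
These numbers are finite by~\eqref{eq_closed}. The members of $\MM$
are the \emph{deadlock components} of~\cite{Ber}, as we check in
Remark~\ref{rem_deadlock}, and the $E_M$ are the constants attached
to them there.

Part~(i) of the next lemma will supply the lower bound on $Q_L$.
Part~(ii) is~\cite[Lemma~4]{Ber}, which we prove by the usual
argument for Gibbs' inequality.

\begin{lemma}\label{lem_class}
Let $M\in\MM$. Then
\begin{itemize}
\item[(i)] for every $p\in Q$ there is a state $q$ with $(p,q)\in M$;
\item[(ii)] $E_M>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By~\eqref{eq_closed}, no arrow of $\A$ leaves the set of first
coordinates of the pairs in $M$. As $\A$ is strongly connected, this
set is $Q$.

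(ii) We have $\ln t\geq1-1/t$, with equality only at $t=1$. Hence
$D(p,q)\geq1-\sum_{x\in\Sigma_p}\PP_q(x)\geq0$, and $D(p,q)=0$ only
if $\PP_p$ and $\PP_q$ agree on all letters. If $E_M=0$, they do so
for every $(p,q)\in M$. By~\eqref{eq_closed} and induction on the
length they then agree on all words, which contradicts
distinguishability. \qed
\end{proof}

For a run from $p$ and any $q\in Q$, consider the likelihood ratio
$$\Lambda_L(q)=\frac{\PP_q(w_L)}{\PP_p(w_L)}.$$
Its exponent is computed from a chain of pairs in~\cite{Ber} when
$(p,q)$ lies in a deadlock component, and by Darwin and
Kiefer~\cite[Section~6]{DK} for general deterministic hidden Markov
models. We prove the form that we need.

\begin{lemma}\label{lem_ratio}
Let $\A$ start from $p$ and let $q\in Q$. Almost surely one of the
following holds:
\begin{itemize}
\item[(a)] from some time on, $q$ is not a rival and $\Lambda_L(q)$
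is constant;
\item[(b)] $q$ is always a rival, the chain $(p,q).w_L$ enters some
$M\in\MM$, and $\Lambda_L(q)^{1/L}\to e^{-E_M}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $q.w_L$ does not exist for some $L$, the ratio is $0$ from then
on. If $q.w_L=p.w_L$ for some $L$, every further letter multiplies
its numerator and denominator by the same factor. Both cases
give~(a).

Otherwise all the pairs $(p_i,q_i)=(p,q).w_i$ are defined, and
$$-\frac1L\ln\Lambda_L(q)=\frac1L\sum_{i=0}^{L-1}
\ln\frac{\PP_{p_i}(x_{i+1})}{\PP_{q_i}(x_{i+1})}.$$
By Lemma~\ref{lem_mc}, almost surely these pairs enter some $M\in\MM$
and visit each $(s,t)\in M$ with limiting frequency $\rho_{(s,t)}$.
By the strong Markov property, the letters generated at successive
visits to $(s,t)$ are independent with law $\PP_s$. So, by the strong
law of large numbers, the steps with $(p_i,q_i)=(s,t)$ and
$x_{i+1}=x$ have limiting frequency $\rho_{(s,t)}\PP_s(x)$. The
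finitely many terms before the entry into $M$ do not affect the
limit, and the average tends to $E_M$. \qed
\end{proof}

We can now prove~\cite[Theorem~3]{Ber}, strengthened to almost sure
convergence.

\begin{theorem}\label{th_prc}
Let $\A$ be a non-exact $\epsilon$-machine with a positive initial
distribution. Then $\MM$ is nonempty, the number
$b=\max_{M\in\MM}e^{-E_M}$ satisfies $0<b<1$, and
$$Q_L^{1/L}\to b\quad\text{almost surely}.$$
In particular, $prc(\A)=b$ and $\A$ is asymptotically synchronizing.
\end{theorem}
\begin{proof}
Condition on the initial state $p$, and take a run for which the
conclusion of Lemma~\ref{lem_ratio} holds for every $q$. Let $R$ be
the set of states that remain rivals forever. No word is reset, so
$R$ is nonempty, and by~(b) so is $\MM$.
Lemma~\ref{lem_class}(ii) gives $0<b<1$. Put
$$A_L=\sum_{q\notin R}\pi_q\Lambda_L(q),\qquad
B_L=\sum_{q\in R}\pi_q\Lambda_L(q).$$

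By~(a), for large $L$ the sum $A_L$ equals a constant
$A\geq\pi_p>0$. By~(b), $\lim\Lambda_L(q)^{1/L}\leq b$ for every
$q\in R$. Equality holds for some $q\in R$: take $M$ with
$e^{-E_M}=b$ and, by Lemma~\ref{lem_class}(i), a state $q$ with
$(p,q)\in M$; this pair never leaves $M$. Hence $B_L^{1/L}\to b$, and
in particular $B_L\to0$.

For large $L$ the rivals are exactly the states of $R$, and every
other state $q$ has $q.w_L=p.w_L$ or $\Lambda_L(q)=0$. The observer
then assigns the probability $A/(A+B_L)$ to the true state $p.w_L$.
This eventually exceeds $1/2$, so that
\begin{equation}\label{eq_main}
Q_L=\frac{B_L}{A+B_L}\quad\text{for all large } L.
\end{equation}
Thus $Q_L^{1/L}\to b$ and $Q_L\to0$ almost surely. It follows that
$\PP(Q_L>a^L)$ tends to $0$ for $a>b$ and to $1$ for $0<a<b$. \qed
\end{proof}

\begin{corollary}[{\cite[Corollary~2]{Ber}}]
For a non-exact $\epsilon$-machine $\A$ with rational transition
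probabilities, $prc(\A)$ can be computed to within $2^{-k}$ in time
polynomial in $k$ and the size of $\A$.
\end{corollary}
\begin{proof}
List the strongly connected components of $\A_2$, keep those that
satisfy~\eqref{eq_closed}, and find their stationary distributions
exactly by Gaussian elimination. Each $E_M$ is then a known convex
combination of the numbers $\ln(\PP_p(x)/\PP_q(x))$. Evaluating these
logarithms to within $2^{-k-1}$ gives $\min_ME_M$ with the same
error; a negative estimate is replaced by $0$. The function $e^{-t}$
is $1$-Lipschitz for $t\geq0$, so it remains to evaluate it at the
estimate to within $2^{-k-1}$. All these evaluations take polynomial
time (see, e.g.,~\cite{Brent}). \qed
\end{proof}

The two remarks below are not used in the proofs. The first matches
our definition of $\MM$ with the original one, and the second covers
exact machines.

\begin{remark}\label{rem_deadlock}
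In~\cite{Ber} a pair $(p,q)$ is \emph{deadlock} if $|\{p,q\}.w|\neq1$
for all words $w$, and a deadlock component is a strongly connected
component of $\A_2$ that consists of deadlock pairs and that no arrow
leaves. Such a component satisfies~\eqref{eq_closed}, so it belongs
to $\MM$.

Conversely, let $M\in\MM$. It is strongly connected and no arrow
leaves it. Choose $p\in Q$ so that the set of words defined at $p$ is
maximal under inclusion, and take $(p,q)\in M$ by
Lemma~\ref{lem_class}(i). By~\eqref{eq_closed}, every word defined at
$p$ is defined at $q$ and keeps the two states apart. By maximality,
no other word is defined at $q$. So $(p,q)$ is deadlock, and so is
every pair reachable from it, that is, every pair of $M$.
\end{remark}

\begin{remark}
If $\A$ has a reset word $u$, say defined at $p$, then $(p,q).u$ is
undefined for all $q$. Hence $\MM$ is empty, by
Lemma~\ref{lem_class}(i) and~\eqref{eq_closed}. By
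Lemma~\ref{lem_ratio}, almost surely all rivals disappear and $Q_L=0$
from some time on. Thus $prc(\A)=0$ for exact machines.
\end{remark}

\section{Conclusions}

Both rate constants of a finite $\epsilon$-machine describe the
rivals of the true state. For an exact machine their expected number
decays at the rate $src(\A)$, and for a non-exact machine their total
relative weight decays almost surely at the rate $prc(\A)$. The
formulas are due to Berlinkov~\cite{Ber}. The proof of the second one
becomes short for two reasons: along a run, $Q_L$ is eventually given
by the identity~\eqref{eq_main}, and by Lemma~\ref{lem_class}(i) a
rival with the slowest decay is present from the first step. These
observations replace the two moment estimates of~\cite{Ber}, together
with the concentration inequality, the edge machines and the bound on
absorption times on which those estimates rest. They also make
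aperiodicity unnecessary.

\end{document}
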